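# The Hardness of Deciding Full Spark in Fourier Sampling

Claude

*Autonomous unpublished manuscript*

***Abstract*—A matrix formed from $L$ rows of the $N\times N$ Discrete Fourier Transform (DFT) matrix has full spark if any $L$ of its columns are independent. A simple test for this property is known when $N$ is a prime power. We show that, with $N$ and the row indices written in binary, deciding full spark is coNP-hard under randomized reductions. This holds even if $N$ is square-free, its factorization is given, and the rows are uniformly distributed over all its divisors. Thus, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no necessary and sufficient condition can be checked in time polynomial in $L$ and $\log N$. Under the randomized exponential time hypothesis, there is no such condition even for $N$ with at most six distinct prime factors. In these results $N$ is exponentially larger than $L$. For explicitly given matrices we show that, under the exponential time hypothesis, the spark cannot be computed in time polynomial in $N$, even if $N$ has at most three distinct prime factors.**

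***Index Terms*—Full spark, Fourier sampling, compressed sensing, roots of unity, computational complexity.**

## I. Introduction

The spark of a matrix is the size of its smallest dependent set of columns. All $k$-sparse signals are determined by their measurements iff the observation matrix has spark greater than $2k$, [1]. The best possible value for a matrix with $L$ rows is $L+1$, and is called *full spark*. In MRI and radar the measurements are Fourier samples, so the designer can only decide which rows of the DFT matrix to keep.

Which choices give full spark? For prime power $N$ the answer is a counting condition, called uniform distribution, [2], [3]. Both papers raise the question for general $N$, where this condition is necessary but not sufficient. Achanta, Biswas, Dasgupta, Jacob, Dasgupta and Mudumbai, [4], studied consecutive rows with one row missing. They traced the loss of full spark to a polynomial that has a zero coefficient and whose roots are roots of unity, and derived conditions involving the prime factors of $N$. The natural goal of this line of work is an arithmetic condition that decides every case.

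We show that, under standard complexity assumptions, no efficiently checkable condition does so. An instance consists of $N$ and a list of the $L$ row indices, all in binary. The prime power test takes time polynomial in the length of this description. Our results are as follows.

(a) Deciding full spark is coNP-hard under randomized reductions, even for square-free, factored $N$ and uniformly distributed rows (Theorem 4.1).

(b) Unless the polynomial hierarchy collapses, full spark row sets do not all have short, efficiently verifiable certificates (Corollary 4.1). Every system of sufficient conditions that supplies such certificates therefore misses some full spark sets.

(c) Under the randomized exponential time hypothesis, there is no polynomial time test even for $N$ with at most six distinct prime factors (Theorem 4.2).

(d) Under the exponential time hypothesis, the spark itself cannot be computed in time $N^{O(1)}$, even for $N$ with at most three distinct prime factors (Theorem 4.3).

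The instances in (a-c) have exponentially large $N$, so these results do not exclude a full spark test that is polynomial in $N$.

It is not difficult to make a solution of a hard problem produce a singular submatrix. The main task is the converse: when there is no solution, *every* maximal minor must be shown to be nonzero, although $N$ is composite. Section II reviews earlier work. Section III establishes this converse for a family of row sets built from polynomials with missing coefficients. Section IV encodes graphs in such polynomials and proves (a-d).

## II. Related Work

Write $\mu_N$ for the group of $N$-th roots of unity and $[a,b]$ for the set of integers from $a$ to $b$. For $\mathcal M\subset\mathbb Z_N$ the observation matrix is

$$A(\mathcal M,N)=\big[z^m\big]_{m\in\mathcal M,\ z\in\mu_N}.$$

We identify a vector $(c_i)$ with the polynomial $c(z)=\sum c_iz^i$. It is *supported on* $Y$ if $c_i=0$ for $i\notin Y$. Thus $A(\mathcal M,N)$ lacks full spark iff a nonzero polynomial supported on $\mathcal M$ has $|\mathcal M|$ distinct roots in $\mu_N$.

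The set $\mathcal M$ is *uniformly distributed* if, for every divisor $t$ of $N$, each residue class modulo $t$ contains $\lfloor|\mathcal M|/t\rfloor$ or $\lceil|\mathcal M|/t\rceil$ of its elements. The following theorem of [2] extends Chebotarëv's theorem for prime $N$. Its prime power part was also obtained in [3].

*Theorem 2.1:* If $A(\mathcal M,N)$ has full spark, then $\mathcal M$ is uniformly distributed. For prime power $N$ the converse holds.

*Example 2.1 ([2]):* The set $\{0,1,3,4\}\subset\mathbb Z_{10}$ is uniformly distributed but does not give full spark.

This example is explained in [4] through vanishing sums of roots of unity, a theme continued in [5]. The missing coefficient viewpoint of [4, Theorem 3.2] is our starting point. We do not use Theorem 4.2 of [4], which is stated there without proof and needs a further hypothesis. Indeed $6$ is not a nonnegative integer combination of $5$ and $7$, yet $(z^5-1)(z-\xi)$, with $1\ne\xi\in\mu_7$, shows that $A([0,6]\setminus\{2\},35)$ lacks full spark.

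For arbitrary matrices, testing full spark is known to be hard, [2], [6], [7]. Those reductions choose the matrix entries, and so do not apply to rows of the DFT matrix. Plaisted, [8], proved that it is NP-hard to decide whether a given sparse polynomial vanishes at an $N$-th root of unity. We borrow his idea of representing combinatorial choices by the prime factors of $N$. In our problem, however, only the support of the polynomial is given, and its coefficients are arbitrary complex numbers. We also use reduction modulo a prime, as in familiar proofs of Chebotarëv's theorem, [9], and the standard device of shrinking exponents by a common multiplier, see for example [10].

Our reductions start from the NP-complete Independent Set problem: does a given graph on $n$ vertices contain $k$ pairwise nonadjacent vertices? The exponential time hypothesis (ETH) asserts that, for some $\delta>0$, 3-SAT in $n$ variables cannot be solved in time $O(2^{\delta n})$. The randomized ETH asserts the same for bounded error randomized algorithms. We use two known facts.

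*Theorem 2.2 ([11]):* Under ETH, Independent Set has no algorithm running in time $2^{o(n)}$. Under the randomized ETH it has no such randomized algorithm.

*Theorem 2.3 ([12]):* If a coNP-complete problem has a bounded error randomized polynomial time many-one reduction to a problem in NP, then the polynomial hierarchy collapses.

## III. A General Reduction

Throughout this section $Q$ is a positive integer coprime with $6$, $D\ge1$, $Y\subset[0,D]$, and $d\in\{4,6\}$. Put $E=dD+1$, and let $q>2(E+1)^2$ be a prime not dividing $Q$. Define

$$L=q+E+1,\qquad R=dQq,$$

$$Y'=\{dy,\,dy+1: y\in Y\},\qquad T=Y'\cup(q+Y').$$

Note that $L<2q<R$. Let $\mathcal X$ be the affine space of vectors $x=(x_0,\dots,x_{L-1})\in\mathbb C^L$ such that

$$x_{q+dy+1}=x_{dy}+1,\qquad x_{q+dy}=x_{dy+1}-1\qquad(y\in Y). \tag{III.1}$$

The coordinates with indices outside $q+Y'$ are free parameters for $\mathcal X$. Those outside $T$ do not occur in (III.1).

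Given an integer point $x\in\mathcal X$ and a prime $p\nmid R$, put $N=Rp$ and define $\mathcal M_x=\{m_0,\dots,m_{L-1}\}\subset\mathbb Z_N$ by

$$m_i\equiv i\pmod R,\qquad m_i\equiv x_i\pmod p. \tag{III.2}$$

We first show how a polynomial supported on $Y$ destroys full spark.

*Lemma 3.1:* Suppose a polynomial $g$ of degree $D$ is supported on $Y$ and has $D$ distinct roots in $\mu_Q\setminus\{1\}$. Then $A(\mathcal M_x,N)$ lacks full spark for every $x$ and $p$ as above.

*Proof:* Take $1\neq\omega\in\mu_p$, and set

$$c(z)=(1-z^q)(1+\omega^{-1}z)g(z^d),\qquad C(z)=\sum_{i=0}^{L-1}c_iz^{m_i}.$$

On $\mu_R$ we have $C=c$. Hence $C$ vanishes on $\mu_q$, and at the $dD$ roots of $g(z^d)$, which lie in $\mu_{dQ}\setminus\{1\}$.

Next, $C(\pm\omega)=\sum_i c_i(\pm1)^i\omega^{x_i}$, where

$$(c_{dy},c_{dy+1},c_{q+dy},c_{q+dy+1})=g_y\,(1,\omega^{-1},-1,-\omega^{-1}).$$

As $q$ is odd, (III.1) shows that the terms $dy$ and $q+dy+1$ cancel, and so do the terms $dy+1$ and $q+dy$. Thus $C(\pm\omega)=0$. Altogether $C$ has $q+dD+2=L$ distinct roots in $\mu_N$. ■

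Towards a converse, we remove the dependence on $p$. A *profile* is a function $\nu:\mu_R\to\mathbb Z_{\ge0}$ with sum $L$. Associate with it the $L\times L$ matrix

$$V_\nu(x)=\big[\zeta^ix_i^a\big],$$

whose rows are indexed by $i\in[0,L-1]$ and columns by the pairs $(\zeta,a)$ with $0\le a<\nu(\zeta)$.

*Lemma 3.2:* Suppose $B$ is a positive integer, all $x_i\in[0,B]$, and $p>(4LB)^L$. If $\det V_\nu(x)\ne0$ for every profile $\nu$, then $A(\mathcal M_x,N)$ has full spark.

*Proof:* Suppose $L$ distinct columns are dependent. Write their indices as $\zeta_j\omega^{b_j}$, where $\zeta_j\in\mu_R$ and $\omega$ generates $\mu_p$.

Divide the unit cube in $\mathbb R^L$ into $(4LB)^L$ equal half-open cubes. Two of the $p$ points $(tb_j/p\bmod1)_j$, $t\in\mathbb Z_p$, lie in the same cube. So for some $t\ne0$, every $tb_j$ is congruent modulo $p$ to an integer of absolute value less than $p/(4LB)$. After changing the generator $\omega$, we may therefore assume $|b_j|<p/(4LB)$.

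The Laurent polynomial

$$F(z)=\det\big[\zeta_j^iz^{b_jx_i}\big]$$

vanishes at $\omega$, and its exponents have absolute value less than $p/4$. Since $\omega$ has degree $p-1$ over $\mathbb Q(\mu_R)$, $F$ is identically zero.

Let $\nu(\zeta)$ count the $j$ with $\zeta_j=\zeta$. The $b_j$ in such a group are distinct. Put $z=\exp(s)$, and replace the columns of each group by their successive divided differences with respect to $b$. The column of order $a$ then has entries

$$s^a\zeta^i\big(x_i^a/a!+O(s)\big).$$

Dividing it by $s^a$ and letting $s\to0$ gives $\det V_\nu(x)=0$, a contradiction. ■

The next theorem is the core of the paper. We will use the following elementary fact. Over any field, for distinct nonzero elements $\eta$,

$$\sum_i c_i\binom ia\eta^i=0\ \text{ for all }\eta\text{ and }a<\kappa_\eta
\quad\Longleftrightarrow\quad \prod_\eta(z-\eta)^{\kappa_\eta}\ \Big|\ c(z). \tag{III.3}$$

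Indeed, the sum on the left is the coefficient of $s^a$ in $c(\eta(1+s))$.

*Theorem 3.1:* Suppose that for some profile $\nu$, $\det V_\nu$ vanishes identically on $\mathcal X$. Then there is a polynomial of degree $D$, supported on $Y$, all of whose roots lie in $\mu_{Qq}$. The roots need not be distinct.

*Proof:* The first two steps locate most of the profile in one coset of $\mu_q$, by working in characteristic $q$. The last two return to characteristic zero and extract the polynomial.

*Step 1: Some coset of $\mu_q$ carries more than $q$ columns.* Let $\mathcal O$ be the localization of $\mathbb Z[\mu_R]$ at a prime ideal above $q$, and let $\mathbb F$ be its residue field. Reduction to $\mathbb F$ sends $\mu_q$ to $1$ and is injective on $\mu_{dQ}$. For $\eta\in\mu_{dQ}$ put

$$\kappa_\eta=\sum_{\xi\in\mu_q}\nu(\eta\xi).$$

The point $x^0$ given by $x_i^0=i\bmod q$ belongs to $\mathcal X$. Call $x\in\mathcal X$ *admissible* if $x=x^0+q\theta$ with $\theta\in\mathbb Z_{\ge0}^L$. In terms of $\theta$, (III.1) reads

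$$\theta_{q+dy+1}=\theta_{dy},\qquad\theta_{q+dy}=\theta_{dy+1}\qquad(y\in Y). \tag{III.4}$$

For admissible $x$ and $\xi\in\mu_q$ we have $\xi^i=\xi^{x_i}$. Hence column $(\eta\xi,a)$ of $V_\nu(x)$ has entries

$$\eta^i\,(z\partial_z)^az^{x_i}\big|_{z=\xi}.$$

Fix $\eta$, and list each $\xi\in\mu_q$ exactly $\nu(\eta\xi)$ times, as $\xi_0,\dots,\xi_{\kappa_\eta-1}$. The functionals $(z\partial_z)^a|_{z=\xi}$, $a<\nu(\eta\xi)$, form a basis of the functionals that annihilate all multiples of $\prod_l(z-\xi_l)$. So do the divided differences at $\xi_0,\dots,\xi_a$, for $a<\kappa_\eta$. Applied to $z^{x_i}$, such a divided difference gives the sum of all $\binom{x_i}{a}$ monomials of degree $x_i-a$ in $\xi_0,\dots,\xi_a$.

Thus invertible column operations, independent of $x$, turn $V_\nu(x)$ into a matrix $W(x)$ over $\mathcal O$ whose column $(\eta,a)$, $a<\kappa_\eta$, reduces to $\eta^i\binom{x_i}{a}$. By Lucas' theorem, in $\mathbb F$,

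$$W(x)_{i,(\eta,a)}=\begin{cases}\eta^i\binom ia,&a<q,\\[2pt] \eta^i\theta_i\binom i{a-q},&q\le a<2q.\end{cases} \tag{III.5}$$

If every $\kappa_\eta\le q$, this matrix is nonsingular by (III.3), contrary to hypothesis. So some $\kappa_\eta>q$, and then $\nu(\zeta_0)\ge2$ for some $\zeta_0\in\eta\mu_q$. Multiplying row $i$ of $V_\nu$ by $\zeta_0^{-i}$ merely rotates the profile. We may therefore assume

$$\nu(1)\ge2,\qquad\kappa_1=q+e,\qquad1\le e\le E+1.$$

*Step 2: The excess $e$ equals one.* Work over $\mathbb F$, and put

$$\phi(z)=\prod_{\eta\ne1}(z-\eta)^{\kappa_\eta}=\sum_l\phi_lz^l.$$

This polynomial has degree $E+1-e$, and $\phi_0\neq0$.

For $\rho\in[0,E]$, subtract row $\rho$ of (III.5) from row $q+\rho$. The columns $(1,a)$ with $a<q$ now vanish in the last $E+1$ rows, and form a unitriangular block in the first $q$ rows. The complementary block is therefore singular. After removal of the nonzero factors $\eta^q-1$, its columns are

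$$\Delta_\rho\binom\rho a\quad(a<e),\qquad\qquad\eta^\rho\binom\rho a\quad(\eta\ne1,\ a<\kappa_\eta),$$

where $\Delta_\rho=\theta_{q+\rho}-\theta_\rho$. Laplace expansion along the first $e$ columns gives

$$\sum_{I\subset[0,E],\ |I|=e}\pm\,\beta_I\gamma_I\prod_{\rho\in I}\Delta_\rho=0. \tag{III.6}$$

Here $\beta_I=\det[\binom\rho a]_{\rho\in I,\,a<e}$ is nonzero by the Vandermonde formula, as $E<q$. The factor $\gamma_I$ is the minor of the other columns on the rows outside $I$. By (III.3), $\gamma_I=0$ iff some nonzero multiple of $\phi$ of degree at most $E$ has zero coefficients at all positions in $I$.

Call $\{dy,dy+1\}$, $y\in Y$, a *pair*. By (III.4), $\Delta$ takes every value in $\mathbb F_q^{E+1}$ with $\Delta_{dy+1}=-\Delta_{dy}$ on each pair. After this substitution, (III.6) has degree at most $2<q$ in each variable, so it is the zero polynomial. Two sets $I$ give the same monomial, up to sign, only if they differ by exchanges within pairs that they meet in exactly one element. In particular,

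$$\gamma_I=0\quad\text{whenever }I\text{ splits no pair}. \tag{III.7}$$

The set $I_0=[0,e-1]$ has $\gamma_{I_0}\ne0$, because $z^e\phi$ has degree $E+1$. So $I_0$ splits a pair, which must be $\{e-1,e\}$. Its term can be cancelled only by that of $I_1=[0,e-2]\cup\{e\}$, and hence $\gamma_{I_1}\ne0$. Considering the multiple $z^{e-1}\phi$, we obtain $\phi_1\ne0$.

Suppose $e\ge2$. Since $e\equiv1\pmod d$ and $d\geq4$, neither $e-2$ nor $e+1$ belongs to a pair.

If $e<E$, apply (III.7) to $[0,e-2]\cup\{e+1\}$. The multiple of $\phi$ that it provides must be proportional to $z^{e-1}\phi$, so $\phi_2=0$. If $e\ge E$, then $\phi_2=0$ by degree.

Now apply (III.7) to $[0,e-3]\cup\{e-1,e\}$. It provides a nonzero polynomial $z^{e-2}(a_0+a_1z)\phi$ with

$$a_0\phi_1+a_1\phi_0=0,\qquad a_0\phi_2+a_1\phi_1=0.$$

As $\phi_2=0$ and $\phi_1\ne0$, this forces $a_1=a_0=0$. The contradiction proves $e=1$.

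*Step 3: The rows indexed by $T$ are dependent.* By (III.5), column $(1,q)$ of $W(x)$ reduces to $\theta$. The reductions of the other $L-1$ columns do not depend on $\theta$, and by (III.3) they form a nonsingular matrix on the first $L-1$ rows. Hence, for admissible $x$, the complex matrix $W(x)$ has rank exactly $L-1$. By Cramer's rule its kernel is spanned by a vector $f\in\mathcal O^L$ with $f_{(1,q)}=1$.

Let $c\ne0$ satisfy $c^\top W(x)=0$, and let $i\notin T$. Increasing $\theta_i$ by one gives another admissible point $x'$ and changes only row $i$. The $i$-th entry of $W(x')f$ reduces to $1$ in $\mathbb F$, so $W(x')f\ne0$.

If $c_i\ne0$, the rows other than $i$ have rank $L-1$, and their common kernel is spanned by $f$. Then $W(x')$ is nonsingular, contrary to hypothesis. Thus $c$ is supported on $T$.

Dependence of the rows in $T$ is expressed by the vanishing of minors, which are polynomials in $x$. The free parameters of an admissible point range independently over infinite sets, so these minors vanish on all of $\mathcal X$. Consequently, for every $x\in\mathcal X$ there is a $c\neq0$, supported on $T$, with

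$$\sum_i c_i\zeta^ix_i^a=0\qquad(\zeta\in\mu_R,\ a<\nu(\zeta)). \tag{III.8}$$

*Step 4: Extraction of the polynomial.* First choose $x\in\mathcal X$ with distinct coordinates. Then (III.8) and the Vandermonde determinant give $\nu(\zeta)<|T|\le2E+2$ for every $\zeta$. Since $\kappa_1>2(E+1)^2$, more than $E$ elements $\zeta\in\mu_q$ have $\nu(\zeta)>0$.

Now let $x\in\mathcal X$ be arbitrary. Write $c=u+z^qv$, with $u$ and $v$ supported on $Y'\subset[0,E]$. By (III.8) with $a=0$, the polynomial $u+v$ has more than $E$ roots. Hence $c=(1-z^q)u$. As $\nu(1)\ge2$, we also have

$$\sum_{\rho=0}^E u_\rho(x_{q+\rho}-x_\rho)=0. \tag{III.9}$$

At $x=x^0$, (III.8) becomes

$$(1-\zeta^q)\sum_\rho u_\rho\,\rho^a\zeta^\rho=0\qquad(a<\nu(\zeta)).$$

So at this point $u$ is divisible by

$$h(z)=\prod_{\zeta\notin\mu_q}(z-\zeta)^{\nu(\zeta)}.$$

The degree of $h$ is $L-(q+1)=E$. Thus $u$ is a nonzero scalar multiple of $h$, and $h$ is supported on $Y'$.

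Finally, fix $y\in Y$ and add $s\ne0$ to the coordinates $dy$ and $q+dy+1$ of $x^0$. The resulting point is in $\mathcal X$, and there (III.9) says that $u_{dy}=u_{dy+1}$. Normalize $u$ to unit length, and pass to a convergent subsequence as $s\to0$. The limit solves the equations at $x^0$, so $h_{dy}=h_{dy+1}$.

It follows that $h(z)=(1+z)g(z^d)$, where $g$ has degree $D$ and is supported on $Y$. The roots of $g$ are $d$-th powers of elements of $\mu_R$, so they lie in $\mu_{Qq}$. ■

A single random point of $\mathcal X$ now serves for all profiles at once.

*Theorem 3.2:* There is a randomized algorithm which, given $D,Y,d,q$ and the factorization of $Q$, runs in time polynomial in $q$ and $\log Q$. It outputs a factored integer $N$ and a uniformly distributed set $\mathcal M\subset\mathbb Z_N$. Either $N=10$, or $N=Rp$ for a prime $p\nmid R$. Moreover:

(i) If some polynomial of degree $D$ supported on $Y$ has $D$ distinct roots in $\mu_Q\setminus\{1\}$, then $A(\mathcal M,N)$ never has full spark.

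(ii) If no polynomial of degree $D$ supported on $Y$ has all its roots in $\mu_{Qq}$, then $A(\mathcal M,N)$ has full spark with probability at least $3/4$.

*Proof:* Put $H=8L^2R^L$, $B=3LH$ and $P=(4LB)^L$. Then $\log P=O(L^2\log R)$. For $i\notin q+Y'$, choose $x_i$ independently and uniformly from $[(3i+1)H,(3i+2)H-1]$. Complete $x$ by (III.1). Its coordinates are distinct and lie in $[0,B]$.

By Chebyshev's estimates and deterministic primality testing, [13], polynomially many random trials find a prime $p\in[P+1,2P]$ with probability at least $7/8$. If they fail, output Example 2.1. Otherwise output $\mathcal M_x$ and $N=Rp$.

Modulo any divisor of $R$, the $m_i$ are consecutive. Modulo any divisor of $N$ that is a multiple of $p$, they are distinct. So $\mathcal M_x$ is uniformly distributed, and (i) follows from Lemma 3.1.

In case (ii), Theorem 3.1 shows that each $\det V_\nu$ is a nonzero polynomial in the free parameters of $\mathcal X$. Its degree is at most $L^2$, and there are at most $R^L$ profiles. By the Schwartz–Zippel lemma, [14], the probability that any of these polynomials vanishes at $x$ is at most $R^LL^2/H=1/8$. Lemma 3.2 completes the proof. ■

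## IV. Specialization to Square-Free $N$ and to $N$ with Few Prime Factors

It remains to encode a graph in the support set $Y$. Let $G$ have $n\ge2$ vertices. A *labelling* of $G$ consists of positive integers $Q$ and $M$, and distinct integer labels $w_v$ for the vertices, that obey three conditions:

(A) $M\le w_v<(1+\frac1{2n})M$ for every $v$, and the least common multiple of the labels is a proper divisor of $Q$.

(B) Every prime factor of $Q$ lies strictly between $4n$ and $2M$, and no divisor of $Q$ lies in $[2M,4nM]$.

(C) Call $w_u+w_v$ *forbidden* if $u=v$ or $uv$ is an edge. Each forbidden number is a sum of two labels in only one way, up to order.

For $1\le D\le2nM$, form $Y_D$ from $[0,D]$ by deleting the forbidden numbers, and also every element of $[1,2M-1]$ that is not a label.

Two consequences of (A) will be used. If a sum of labels, with repetition allowed, equals a forbidden number, then it has exactly two terms. Also, for a vertex set $J$ and a positive integer $k$,

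$$|J|\ge k\quad\Longleftrightarrow\quad\sum_{v\in J}w_v\ge kM. \tag{IV.1}$$

*Lemma 4.1:* For any prime $q>4nM$, the following are equivalent.

(i) $G$ has an independent set whose labels sum to $D$.

(ii) Some polynomial of degree $D$ supported on $Y_D$ has $D$ distinct roots in $\mu_Q\setminus\{1\}$.

(iii) Some polynomial of degree $D$ supported on $Y_D$ has all its roots in $\mu_{Qq}$.

*Proof:* Let $J$ be as in (i), and let $\Lambda$ be the least common multiple of all the labels. Since $Q/\Lambda>4n$, we can choose elements $\xi_v\in\mu_Q$ in distinct nontrivial cosets of $\mu_\Lambda$. Then

$$\prod_{v\in J}(z^{w_v}-\xi_v^{w_v})$$

has $D$ distinct roots in $\mu_Q\setminus\{1\}$. Its exponents are sums of distinct labels from $J$, and by (C) they lie in $Y_D$. This proves (ii), which plainly implies (iii).

Assume (iii), and normalize the polynomial as $g(z)=\prod_j(1-\lambda_jz)$ with $\lambda_j\in\mu_{Qq}$. Put $S_t=\sum_j\lambda_j^t$, so that as formal power series

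$$\log g(z)=-\sum_{t\ge1}S_tz^t/t.$$

Since $g\equiv1\pmod{z^M}$, we have $\log g\equiv g-1\pmod{z^{2M}}$. Thus for $1\le t<2M$, $S_t=0$ unless $t$ is a label. Write $S_{w_v}=w_v\alpha_v$.

For $a$ coprime with $Qq$, let $\sigma_a$ be the automorphism of $\mathbb Q(\mu_{Qq})$ that raises each element of $\mu_{Qq}$ to the power $a$. Then $S_{at}=\sigma_a(S_t)$. In particular, $S_t$ is conjugate to $S_{\gcd(t,Qq)}$.

If $t\le4nM$, this gcd is less than $2M$ by (B). So $S_t=0$ unless $t=aw_v$ for some $v$ and some $a\le4n$. Every such $a$ is coprime with $Qq$. Hence $\gcd(aw_v,Qq)=w_v$, and the numbers $aw_v$ are distinct. It follows that

$$g(z)\equiv\prod_v\exp\Big(-\sum_{a=1}^{4n}\frac{\sigma_a(\alpha_v)}{a}z^{aw_v}\Big)\pmod{z^{4nM+1}}. \tag{IV.2}$$

By (C), the coefficient of $z^{2w_v}$ on the right is $\frac12(\alpha_v^2-\sigma_2(\alpha_v))$. As $2w_v$ is forbidden, $\sigma_2(\alpha_v)=\alpha_v^2$. Iterating gives $\alpha_v=\alpha_v^{2^l}$, where $l$ is the order of $\sigma_2$. So $\alpha_v$ is zero or a root of unity of odd order. In the latter case it lies in $\mu_{Qq}$, since the roots of unity in $\mathbb Q(\mu_{Qq})$ are $\pm\mu_{Qq}$.

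In either case $\sigma_a(\alpha_v)=\alpha_v^a$. With $J=\{v:\alpha_v\ne0\}$, (IV.2) now gives

$$g(z)=\prod_{v\in J}(1-\alpha_vz^{w_v}),$$

where equality holds because both sides have degree at most $2nM$. The labels of $J$ therefore sum to $D$. If $u,v\in J$ were adjacent, then by (C) the forbidden exponent $w_u+w_v$ would have coefficient $\alpha_u\alpha_v\ne0$. Hence $J$ is independent. ■

Given a labelling, $D$, and $d\in\{4,6\}$, let $q$ be the least prime above both $4nM$ and $2(dD+2)^2$. By (B), $Q$ is coprime with $6q$. Theorem 3.2 thus applies with $Y=Y_D$, and runs in time polynomial in $n$, $M$ and $\log Q$. By Lemma 4.1, its output lacks full spark if $G$ has an independent set with label sum $D$. Otherwise the output has full spark with probability at least $3/4$.

### A. Square-free $N$

Here the labels will be primes. We arrange them in pairs with a common sum, so that the relevant value of $D$ is known in advance.

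*Lemma 4.2:* For even $n\ge2$ one can find, in time $n^{O(1)}$, integers $M$ and $b$ with $4n<M\le n^{O(1)}$, and a set $S=-S$ of $n$ nonzero integers, such that:

(i) The numbers $b+t$, $t\in S$, are primes in the interval $[M,(1+\frac1{2n})M)$, and this interval contains a further prime.

(ii) Every nonzero sum of two elements of $S$ has only one such representation, up to order.

*Proof:* Let $X=Cn^5$, with $C$ a sufficiently large even constant. Cut $[X,2X)$ into $2n$ equal intervals. One of them, with left endpoint $M$, contains $\Omega(X/(n\log X))$ primes. Sums of two of these primes take at most $X/n$ values. So some even number $2b$ has $\Omega(X/(n\log^2X))$ representations as a sum of two distinct ones. For large $C$, there are thus more than $3n^3$ positive integers $a$ for which $b\pm a$ are both primes in this interval.

We build $S$ by adjoining such pairs $\pm a$ one at a time. We maintain the property that four elements of $S$, with repetition allowed, sum to zero only if they cancel in pairs. A relation containing both $a$ and $-a$ does cancel in pairs. Since $S=-S$, any other new relation expresses $la$ as a sum of $4-l$ old elements, for some $l\in\{1,2,3\}$. This excludes at most $3n^3$ values of $a$, including those already used, so the process can continue until $|S|=n$.

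If $t_1+t_2=t_3+t_4\ne0$, the property applied to $t_1,t_2,-t_3,-t_4$ gives (ii). All the searches are over ranges of polynomial size. ■

*Theorem 4.1:* With $N$ and the elements of $\mathcal M$ written in binary, deciding whether $A(\mathcal M,N)$ has full spark is coNP-hard under randomized polynomial time many-one reductions with one-sided error. This remains true when $N$ is square-free, its factorization is supplied, and $\mathcal M$ is uniformly distributed.

*Proof:* Consider an instance of Independent Set, consisting of a graph $G_0$ on $n/2$ vertices and an integer $k\in[1,n/2]$. Form $G$ by replacing each vertex $v$ with two nonadjacent copies $v^+$ and $v^-$. Copies of different vertices are adjacent iff the originals are.

Write the set in Lemma 4.2 as $S=\{\pm a_v\}$, and give $v^\pm$ the label $b\pm a_v$. Let $Q$ be the product of these $n$ primes and one further prime from the same interval. Condition (A) is clear. Condition (B) holds because a product of two of the primes is at least $M^2>4nM$. No forbidden number equals $2b$, so (C) follows from (ii) of Lemma 4.2.

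Take $D=2kb\le2nM$. An independent set of size $k$ in $G_0$ gives one in $G$ with label sum $D$, by taking both copies of each vertex. Conversely, an independent set of $G$ with label sum $D\ge2kM$ has at least $2k$ vertices by (IV.1). These are copies of at least $k$ independent vertices of $G_0$.

Apply Theorem 3.2 with $d=6$, as described after Lemma 4.1. The running time is polynomial in $n$, and $N$ is $10$ or $6Qqp$, hence square-free. If $G_0$ has an independent set of size $k$, the output never has full spark. Otherwise it has full spark with probability at least $3/4$. ■

*Corollary 4.1:* For the instances in Theorem 4.1:

(i) Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no deterministic or bounded error randomized algorithm decides full spark in time polynomial in $|\mathcal M|$ and $\log N$.

(ii) Unless the polynomial hierarchy collapses, there is no sound system of certificates, of polynomial length and verifiable in polynomial time, that covers every full spark instance.

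*Proof:* An algorithm as in (i), combined with the reduction, would put Independent Set in BPP. A system as in (ii) would give a randomized reduction from the complement of Independent Set to a problem in NP, and Theorem 2.3 applies. ■

### B. Few prime factors

To limit the number of primes, we take the labels to be monomials in a few nearly equal primes.

*Lemma 4.3:* Let $r,s\le n+1$ be positive integers with $\binom{r+s-1}{s}\ge n$. In time $n^{O(r)}$ one can find a labelling of $G$ with

$$Q=(\ell_1\cdots\ell_r)^{s+1},$$

where the $\ell_j$ are primes of size $n^{O(1)}$.

*Proof:* Assign to the vertices distinct monomials of degree $s$ in $r$ variables. The sums of two of these monomials, taken without order and with repetition, are distinct polynomials. The product of their pairwise differences is a nonzero polynomial of degree at most $sn^4$.

Cut $[X,2X)$ into $4ns$ equal intervals, where $X>4n$ is a multiple of $4ns$. For a suitable $X=n^{O(1)}$, one of them contains more than $sn^4$ primes. Call its left endpoint $\ell$. The polynomial above cannot vanish at every $r$-tuple of these primes, and exhaustive search finds a tuple $(\ell_1,\dots,\ell_r)$ where it does not. Let the labels be the values of the monomials at this tuple. They are distinct and satisfy (C).

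Put $M=\ell^s$. Since $(1+\frac1{4ns})^s<1+\frac1{2n}$ and every label divides $(\ell_1\cdots\ell_r)^s$, (A) holds. A product of at most $s$ of the $\ell_j$ is less than $2M$. A product of more than $s$ of them is at least $\ell M>4nM$. This gives (B). ■

*Theorem 4.2:* Assume the randomized ETH. Then no deterministic or bounded error randomized algorithm decides full spark in time polynomial in $|\mathcal M|$ and $\log N$, even for uniformly distributed $\mathcal M$ and factored $N$ with at most six distinct prime factors.

*Proof:* Apply Lemma 4.3 with $r=3$ and $s=\lceil\sqrt{2n}\,\rceil$, so that $M<Q\le2^{O(\sqrt n\log n)}$. By (IV.1), $G$ has an independent set of size at least $k$ iff it has one with label sum $D$ for some $D\in[kM,2nM]$.

For each such $D$, apply Theorem 3.2 with $d=4$. The resulting $N$ is $10$ or $4Qqp$, and so has at most six distinct prime factors. A polynomial time full spark test would therefore solve Independent Set in randomized time $2^{O(\sqrt n\log n)}$, after repetition to reduce the error for each $D$. This contradicts Theorem 2.2. ■

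The same labellings give a deterministic result for matrices that are written out in full.

*Theorem 4.3:* Assume ETH. Then no algorithm computes the spark of $A(\mathcal M,N)$ in time $N^{O(1)}$, even for $N$ with at most three distinct prime factors. Without assuming ETH, such an algorithm for all $N$ would solve every problem in NP in quasi-polynomial time.

*Proof:* Take a labelling from Lemma 4.3. Put $N=Q$ and $\mathcal M=\mathbb Z_Q\setminus Y_D$, noting that $D\le2nM<Q$. By Fourier inversion, the null vectors of $A(\mathcal M,Q)$ are exactly the vectors $(g(z^{-1}))_{z\in\mu_Q}$ with $g$ supported on $Y_D$. A nonzero such $g$ has at most $D$ roots, so

$$\operatorname{spark}A(\mathcal M,Q)\ge Q-D.$$

By Lemma 4.1, equality holds iff $G$ has an independent set with label sum $D$. Computing the spark for every $D\in[kM,2nM]$ thus solves Independent Set.

With $r=3$ and $s=\lceil\sqrt{2n}\,\rceil$, an algorithm polynomial in $N$ would do this in time $2^{O(\sqrt n\log n)}$, contrary to Theorem 2.2. With $r=s=\lceil\log_2n\rceil+1$ we have $\binom{2s-1}{s}\ge2^{s-1}\ge n$, and the time would be $2^{O(\log^3n)}$. ■

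## V. Conclusion

Deciding whether a set of DFT rows has full spark is coNP-hard under randomized reductions when the indices are given in binary. The hard instances have square-free $N$, pass the uniform distribution test, and are consecutive modulo $N/p$ for a single prime $p$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the conditions of [2]–[4] therefore cannot be completed to a criterion that is checkable in time polynomial in $L$ and $\log N$. Under the randomized ETH, six distinct prime factors already rule out such a criterion, while one prime factor permits it.

Two questions remain open. The first is the complexity of full spark when $N$ has between two and five distinct prime factors, including the case $N=pq$ considered in [4]. The second is whether full spark can be decided in time polynomial in $N$. Theorem 4.3 rules this out, under ETH, only for computing the spark.
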